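# Sharp bounds on the Hausdorff distance between a Pareto set and its discretization in smooth strongly convex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider $d\ge2$ strongly convex objectives with Lipschitz gradients and condition numbers at most $\kappa$, minimized over a compact convex set that is sampled with dispersion $t$. We prove that the Hausdorff distance between the efficient set and its discretization is at most $\sqrt{\kappa(2Rt+t^2)}$, where $R$ is the radius of the smallest ball with a feasible center that contains the unconstrained minimizers. This is a least upper bound over the problem class for every $d$, $\kappa$, $R>0$ and $t$. For two objectives with an interior efficient set, we also find the least upper bound in the objective space. It has order $t$, which improves the known $O(\sqrt t)$. Finally, for each twice continuously differentiable problem with an interior efficient set and a standard rank condition, we determine the leading term of the worst-case distance in both spaces. In the objective space, it has order $t$ for $d=2$ and order $\sqrt t$ for $d\ge3$.

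**Keywords** multi-objective optimization · strong convexity · Hausdorff distance · dispersion · Pareto front approximation

## 1 Introduction

We determine how far the nondominated points of a finite sample can be from the solution of a smooth, strongly convex multi-objective problem when only the dispersion of the sample is known. The problem is

$$\text{minimize}\quad f(x)=(f_1(x),\dots,f_d(x))\quad\text{s.t.}\quad x\in\mathcal X,\tag{Q}$$

where $\mathcal X\subset\mathbb R^q$ is compact and convex. Write $\mathcal E$ for its efficient set and $\mathcal P=f(\mathcal E)$ for its Pareto set, also known as the Pareto front. A discretization is a set $\mathcal X_m\subset\mathcal X$ of $m\ge1$ points, and it defines the problem

$$\text{minimize}\quad f(x)\quad\text{s.t.}\quad x\in\mathcal X_m.\tag{$Q_m$}$$

The efficient and Pareto sets of $(Q_m)$ are $\mathcal E_m$ and $\mathcal P_m=f(\mathcal E_m)$. The *dispersion* of $\mathcal X_m$ is $\operatorname{dist}(\mathcal X,\mathcal X_m)=\sup_{x\in\mathcal X}\min_{y\in\mathcal X_m}\|x-y\|$.

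### 1.1 Problem Statement

For $t>0$, define the worst-case Hausdorff distances

$$W_{\mathcal E}(t):=\sup\mathbb H(\mathcal E,\mathcal E_m),\qquad W_{\mathcal P}(t):=\sup\mathbb H(\mathcal P,\mathcal P_m),$$

where the suprema run over all discretizations with dispersion at most $t$. We ask for the best bounds on these quantities over a class of problems, and for their leading terms as $t\to0$ when the problem is fixed.

### 1.2 Related Literature and Our Contributions

The closest work is by Ondes and Hunter [5], who pose the question of least upper bounds in both spaces. They treat two positive definite quadratics with an interior efficient set and minimizers at distance $\ell$. For spherical level sets, they obtain the least upper bound $\sqrt{t\ell+t^2}$ in the decision space. For ellipsoidal level sets they obtain $O(\sqrt t)$, and in both cases their objective-space bound is $O(\sqrt t)$.

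Their later work [6] concerns simulation optimization and uses a different performance indicator. Warnow [8] relates many dominance-based indicators to one another and notes that the additive $\varepsilon$-indicator does not control the metric coverage error in general. Tanabe, Fukuda and Yamashita [7, §6] show that, under strong convexity, the merit function $\sup_{y\in\mathcal X}\min_k\{f_k(x)-f_k(y)\}$ bounds a multiple of $\operatorname{dist}(x,\mathcal E)^2$. This function is $O(t)$ on $\mathcal E_m$, so their result already implies $\operatorname{dist}(\mathcal E_m,\mathcal E)=O(\sqrt t)$ for any $d$, with a constant involving the Lipschitz constant of $f$ on $\mathcal X$. We claim no novelty for that exponent.

We make three contributions.

1. We find the least upper bound in the decision space over smooth strongly convex problems, for every condition number and every number of objectives. The objectives need not be quadratic, and the constraint may be active.
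2. For two objectives with an interior efficient set, we find the least upper bound in the objective space. It is $O(t)$, so the objective-space rate in [5, Corollary 1] is not the true one.
3. For each fixed $C^2$ problem with an interior efficient set and the rank condition of [1], we compute the leading terms of $W_{\mathcal E}$ and $W_{\mathcal P}$. The linear rate in the objective space holds for such a problem exactly when $d=2$.

Our lower bounds build on an idea from [5, §4.3 and §5.2.1]: a sampled point can remain nondominated when the region that dominates it is too thin to hold a ball of radius $t$. Our upper bounds do not use [5]. In particular, the inequality $\operatorname{dist}(\mathcal E,\mathcal E_m)\le t$ in [5, Lemma 1] can fail for ellipsoidal level sets (Example 3). Theorem 1 supplies the correct bound, $\sqrt\kappa\,t$, and confirms the bounds in the main theorem of [5].

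### 1.3 Notation and Terminology

Vector norms are Euclidean, matrix norms are operator norms, and $B(x,r)$ is a closed ball. The standard basis vectors are $e_k$, and $\lambda_{\max}$ denotes the largest eigenvalue. For nonempty sets, $\operatorname{dist}(\mathcal A,\mathcal B)=\sup_{a\in\mathcal A}\inf_{b\in\mathcal B}\|a-b\|$ and $\mathbb H(\mathcal A,\mathcal B)=\max\{\operatorname{dist}(\mathcal A,\mathcal B),\operatorname{dist}(\mathcal B,\mathcal A)\}$.

We write $a\leqq b$ for componentwise inequality. A point $y$ dominates $x$ if $f(y)\leqq f(x)$ and $f(y)\ne f(x)$. The $d\times q$ Jacobian of $f$ is $J(x)$, and $\Delta=\{\beta\in\mathbb R^d:\beta\geqq0,\ \sum_k\beta_k=1\}$.

### 1.4 Standing Assumptions and Preliminaries

Assumption 1 is in force throughout. The other two are used only where stated.

**Assumption 1** *We have $d,q\ge2$, and $\mathcal X$ is nonempty, compact and convex. Each $f_k\colon\mathbb R^q\to\mathbb R$ is $\mu_k$-strongly convex with $\mu_k>0$, and has an $L_k$-Lipschitz gradient. Its minimizer over $\mathbb R^q$ is $x_k^*$.*

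**Assumption 2** *We have $\mathcal E\subset\operatorname{int}(\mathcal X)$, and the points $x_k^*$ are not all equal.*

**Assumption 3** *The map $f$ is twice continuously differentiable, and $J(z)$ has rank $d-1$ for every $z\in\mathcal E$.*

For $d=2$, the rank condition follows from Assumption 2, because the two gradients are parallel on $\mathcal E$ and never vanish together. Thus the problems in [5] satisfy all three assumptions. Define

$$\kappa:=\max_k\frac{L_k}{\mu_k},\qquad L:=\max_kL_k,\qquad R:=\min_{c\in\mathcal X}\max_k\|c-x_k^*\|.$$

When $d=2$, let $\ell:=\|x_1^*-x_2^*\|$.

For $\beta\in\Delta$, put $f_\beta=\sum_k\beta_kf_k$, $\mu_\beta=\sum_k\beta_k\mu_k$ and $L_\beta=\sum_k\beta_kL_k$, so that $L_\beta\le\kappa\mu_\beta$. Let $z(\beta)$ be the unique minimizer of $f_\beta$ over $\mathcal X$. Uniqueness and compactness make $z$ continuous. A unique minimizer of a weighted sum is efficient, and every efficient point of a convex problem minimizes a weighted sum [3, Theorems 3.1.3 and 3.1.4]. Hence $\mathcal E=z(\Delta)$ is compact and connected. We use the following standard inequalities [4, §2.1]:

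$$f_k(y)\le f_k(x)+\langle\nabla f_k(x),y-x\rangle+\tfrac12L_k\|y-x\|^2,\tag{1}$$

$$\|\nabla f_k(x)\|^2\le L_k\langle\nabla f_k(x),x-x_k^*\rangle,\tag{2}$$

$$f_\beta(x)-f_\beta(z(\beta))\ge\tfrac12\mu_\beta\|x-z(\beta)\|^2\quad\text{for }x\in\mathcal X.\tag{3}$$

Under Assumption 2, we have $\nabla f_\beta(z(\beta))=0$ and $z(e_k)=x_k^*$, and (3) holds on all of $\mathbb R^q$. If also $d=2$, then $R=\ell/2$. Finally, define

$$G(\beta):=\sum_k\beta_k\|\nabla f_k(z(\beta))\|.$$

## 2 The Main Results

### 2.1 Statement of the Theorems and Corollaries

The first theorem holds for every $t>0$. Its upper bounds require only that the sample cover $\mathcal E$.

**Theorem 1** *Let Assumption 1 hold, and let $\operatorname{dist}(\mathcal E,\mathcal X_m)\le t$, as is the case when the dispersion is at most $t$.*

1. *We have*
$$\mathbb H(\mathcal E,\mathcal E_m)\le\sqrt{\kappa(2Rt+t^2)}.$$
2. *If Assumption 2 holds, then $\operatorname{dist}(\mathcal E,\mathcal E_m)\le\sqrt\kappa\,t$.*
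3. *If Assumption 2 holds and $d=2$, then*
$$\mathbb H(\mathcal P,\mathcal P_m)\le\frac L2\sqrt{t^4+\big(2\ell\sqrt\kappa\,t+\kappa t^2\big)^2}.$$
4. *Parts 1 and 3 are least upper bounds. Fix $q\ge2$, $\kappa\ge1$ and $t>0$. Fix also $d\ge2$ and $R>0$ for Part 1, or $L,\ell>0$ for Part 3. Some quadratic problem with these parameters satisfies Assumptions 1 and 2, and for it the supremum of the left side over discretizations of dispersion exactly $t$ equals the right side.*

**Corollary 1** *In the setting of Theorem 1, $\mathbb H(\mathcal P,\mathcal P_m)\le\Lambda\sqrt{\kappa(2Rt+t^2)}$ for any Lipschitz constant $\Lambda$ of $f$ on $\mathcal X$. If Assumption 2 holds and $d=2$, then*

$$\mathbb H(\mathcal E,\mathcal E_m)\le\sqrt{\kappa(t\ell+t^2)},\qquad\mathbb H(\mathcal P,\mathcal P_m)\le L\ell\sqrt\kappa\,t+\tfrac12L(\kappa+1)t^2.$$

This is immediate from Theorem 1. The next corollary replaces $R$ by the observed number $m^*=|\mathcal E_m|$. Its case $d=2$, $\kappa=1$ is [5, Corollary 2].

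**Corollary 2** *In the setting of Theorem 1, Assumption 2 implies $\mathbb H(\mathcal E,\mathcal E_m)\le t\sqrt{\kappa(2\sqrt\kappa\,m^*+1)}$.*

*Proof* By Part 2, at most $m^*$ closed balls of radius $\sqrt\kappa\,t$, each meeting $\mathcal E$, cover the connected set $\mathcal E$. Order them so that each one after the first meets an earlier one. Two intersecting balls of radii $a$ and $b$ lie in a ball of radius $a+b$. By induction, $\mathcal E$ lies in a ball of radius $\sqrt\kappa\,tm^*$. Projecting its center onto $\mathcal X$ does not increase distances to points of $\mathcal E$. Hence $R\le\sqrt\kappa\,tm^*$, and Part 1 applies. ∎

We now fix the problem. Under Assumption 3, let $J_\beta=J(z(\beta))$ and $H_\beta=\nabla^2f_\beta(z(\beta))$, and define

$$V_\beta:=\Big\{w\in\mathbb R^d:\sum_kw_k=0,\ w_k\ge0\text{ whenever }\beta_k=0\Big\},$$

$$T_\beta:=\{-H_\beta^{-1}J_\beta^\intercal w:w\in V_\beta\},\qquad K_\beta:=\{v\in\mathbb R^q:v^\intercal H_\beta v\le2G(\beta)\}.$$

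Geometrically, $T_\beta$ is the tangent cone of $\mathcal E$ at $z(\beta)$. The ellipsoids $z(\beta)+\sqrt t\,K_\beta$ describe, to leading order, where points of $\mathcal E_m$ can lie.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

1. *We have $W_{\mathcal E}(t)=\Theta(\sqrt t)$ as $t\to0$.*
2. *If Assumption 3 holds, then*
$$\lim_{t\to0}\frac{W_{\mathcal E}(t)}{\sqrt t}=\sup_{\beta\in\Delta}\operatorname{dist}(K_\beta,T_\beta),\qquad\lim_{t\to0}\frac{W_{\mathcal P}(t)}{\sqrt t}=\sup_{\beta\in\Delta}\operatorname{dist}(J_\beta K_\beta,J_\beta T_\beta).$$
*The second limit is positive if and only if $d\ge3$.*
3. *If Assumption 3 holds and $d=2$, put $H_k=\nabla^2f_k(x_k^*)$, $g_k=\nabla f_{3-k}(x_k^*)$ and $\gamma_k=(\lambda_{\max}(H_k)\,g_k^\intercal H_k^{-1}g_k)^{1/2}$. Then*
$$\lim_{t\to0}\frac{W_{\mathcal P}(t)}{t}=\max\Big\{\gamma_1,\ \gamma_2,\ \max_{z\in\mathcal E}\|J(z)\|\Big\}>0.$$

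For $d=2$ and $0<\beta_1<1$, the cone $T_\beta$ is the line spanned by $H_\beta^{-1}\nabla f_1(z(\beta))$, and $G(\beta)=2\beta_1\|\nabla f_1(z(\beta))\|$. At the two endpoints, $G=0$. With $\Pi_\beta$ the orthogonal projector onto $T_\beta^\perp$, the first limit in Part 2 therefore gives

$$\lim_{t\to0}\frac{W_{\mathcal E}(t)^2}{t}=4\sup_{0<\beta_1<1}\beta_1\|\nabla f_1(z(\beta))\|\,\lambda_{\max}(\Pi_\beta H_\beta^{-1}\Pi_\beta).$$

This is the exact constant in the $O(\sqrt t)$ bound of [5, Theorem 1]. It equals $\ell$ for spherical level sets.

### 2.2 Overview of the Proof Technique and Paper Organization

A fixed-point argument assigns to each $x\in\mathcal E_m$ a weight $\beta$ for which $x$ minimizes $f_\beta$ up to an error $tG(\beta)+L_\beta t^2/2$. The inequality $G(\beta)\le RL_\beta$ and strong convexity then locate $x$.

Part 1 of the proof (§3) carries this out and gives the upper bounds in Theorem 1. Part 2 (§4) constructs discretizations that approach them. Part 3 (§5) proves Theorem 2 by showing that the term $tG(\beta)$ cannot be reduced for any weight. Section 6 concludes, and §A contains two supporting examples.

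## 3 Proof Part 1: The Upper Bounds

In this section, $\operatorname{dist}(\mathcal E,\mathcal X_m)\le t$.

### 3.1 The Size of the Gradients on the Efficient Set

**Lemma 1** *For every $\beta\in\Delta$, $G(\beta)\le RL_\beta$.*

*Proof* Let $z=z(\beta)$ and $p_k=\nabla f_k(z)$, and let $c\in\mathcal X$ attain the minimum that defines $R$. Optimality of $z$ gives $\sum_k\beta_k\langle p_k,c-z\rangle\ge0$. Together with (2), this yields

$$\sum_k\beta_k\frac{\|p_k\|^2}{L_k}\le\sum_k\beta_k\langle p_k,z-x_k^*\rangle\le\sum_k\beta_k\langle p_k,c-x_k^*\rangle\le RG(\beta).$$

By the Cauchy–Schwarz inequality, $G(\beta)^2\le L_\beta\sum_k\beta_k\|p_k\|^2/L_k\le RL_\beta G(\beta)$. ∎

### 3.2 A Weight for Each Nondominated Sampled Point

The next proof uses the standard fixed-point argument for variational inequalities; see [2].

**Lemma 2** *For each $x\in\mathcal E_m$ there is $\beta\in\Delta$ such that, with $z=z(\beta)$,*

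$$f_k(x)\le\max_{y\in B(z,t)}f_k(y)\le f_k(z)+t\|\nabla f_k(z)\|+\tfrac12L_kt^2\quad\text{whenever }\beta_k>0.\tag{4}$$

*Consequently,*

$$f_\beta(x)-f_\beta(z)\le tG(\beta)+\tfrac12L_\beta t^2.\tag{5}$$

*Proof* Define the continuous functions $h_k(\beta)=\max_{y\in B(z(\beta),t)}f_k(y)-f_k(x)$. Every ball $B(z(\beta),t)$ contains a sampled point, and that point does not dominate $x$. Hence $\max_kh_k(\beta)\ge0$ for all $\beta\in\Delta$.

The map sending $\beta$ to the projection of $\beta+h(\beta)$ onto $\Delta$ is continuous, so Brouwer's theorem gives it a fixed point $\beta$. At this point, $\langle h(\beta),\beta'-\beta\rangle\le0$ for all $\beta'\in\Delta$. Thus $h_k(\beta)=\max_jh_j(\beta)\ge0$ whenever $\beta_k>0$, which is the first inequality in (4). The second follows from (1), and the weighted sum of (4) is (5). ∎

### 3.3 The Decision Space

Let $x\in\mathcal E_m$, and take $\beta$ from Lemma 2. By (3), (5) and Lemma 1,

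$$\|x-z(\beta)\|^2\le\frac{2tG(\beta)+L_\beta t^2}{\mu_\beta}\le\kappa(2Rt+t^2).\tag{6}$$

For the other direction, let $z=z(\beta)$ be any efficient point. Since $\mathcal X_m$ is finite, we can choose

$$y\in\mathcal X_m\cap B(z,t)\quad\text{and}\quad x\in\mathcal E_m\ \text{ with }\ f(x)\leqq f(y).\tag{7}$$

Then (3) and (1) give

$$\tfrac12\mu_\beta\|x-z\|^2\le f_\beta(y)-f_\beta(z)\le t\|\nabla f_\beta(z)\|+\tfrac12L_\beta t^2.$$

Because $\|\nabla f_\beta(z)\|\le G(\beta)\le RL_\beta$, we again have $\|x-z\|^2\le\kappa(2Rt+t^2)$. Under Assumption 2 the gradient term vanishes, so $\|x-z\|\le\sqrt\kappa\,t$. This proves Parts 1 and 2 of Theorem 1.

### 3.4 The Objective Space, $d=2$

Let Assumption 2 hold. Put $s=\sqrt\kappa\,t\ge t$, and write the bound in Part 3 as

$$b:=\big\|\big(\tfrac12Lt^2,\ L\ell s+\tfrac12Ls^2\big)\big\|.$$

**Lemma 3** *Let $z\in\mathcal E$ and $a_k=\|\nabla f_k(z)\|$. Then $\|(a_1s+\frac12Lt^2,\ a_2s+\frac12Lt^2)\|\le b$.*

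*Proof* We first show that $a_1+a_2\le L\ell$. If one gradient vanishes, then $z$ is the corresponding minimizer, and the claim follows from the Lipschitz property of the other gradient. Otherwise, $\nabla f_1(z)=a_1n$ and $\nabla f_2(z)=-a_2n$ for a unit vector $n$. By (2), $a_1\le L\langle n,z-x_1^*\rangle$ and $a_2\le L\langle n,x_2^*-z\rangle$. Adding these proves the claim.

The norm in the lemma is convex in $(a_1,a_2)$. Its maximum over the triangle $a_1,a_2\ge0$, $a_1+a_2\le L\ell$ is therefore attained at a vertex, where it is at most $b$. ∎

*The distance from $\mathcal P$ to $\mathcal P_m$.* Given $z\in\mathcal E$, choose $x$ and $y$ as in (7), so that $\|x-z\|\le s$. Convexity and (1) give

$$-a_ks\le f_k(x)-f_k(z)\le f_k(y)-f_k(z)\le a_kt+\tfrac12Lt^2.$$

Hence $\|f(x)-f(z)\|\le b$ by Lemma 3.

*The distance from $\mathcal P_m$ to $\mathcal P$.* Given $x\in\mathcal E_m$, take $\beta$ and $z$ from Lemma 2.

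Suppose first that $\beta=e_1$; the case $\beta=e_2$ is symmetric. Then $z=x_1^*$, and (4) gives $0\le f_1(x)-f_1(z)\le L_1t^2/2$. By (3), $\|x-z\|\le s$. Since $\|\nabla f_2(z)\|\le L\ell$, we obtain $|f_2(x)-f_2(z)|\le L\ell s+Ls^2/2$. Thus $\|f(x)-f(z)\|\le b$.

Suppose next that both weights are positive. Then (4) gives $f(x)\leqq f(z)+\delta$, where $\delta_k=a_kt+Lt^2/2$. We claim that

$$\operatorname{dist}(f(x),\mathcal P)\le\|\delta\|.\tag{8}$$

This is clear if $f(z)\leqq f(x)$. Otherwise, by symmetry, assume $f_1(x)<f_1(z)$. Since $\mathcal E$ is connected and contains $x_1^*$, some $z'\in\mathcal E$ has $f_1(z')=f_1(x)$. Efficiency of $z'$ gives $f_2(z')\le f_2(x)$, and efficiency of $z$ gives $f_2(z')>f_2(z)$. Therefore $0\le f_2(x)-f_2(z')\le\delta_2$, which proves (8). Lemma 3 gives $\|\delta\|\le b$, and Part 3 of Theorem 1 follows.

## 4 Proof Part 2: The Bounds Are Least Upper Bounds

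### 4.1 Discretizations that Avoid a Thin Set

For $x\in\mathbb R^q$, define the compact convex set $\mathcal D(x):=\{y\in\mathbb R^q:f(y)\leqq f(x)\}$.

**Lemma 4** *Let $S\subset\operatorname{int}(\mathcal X)$ be compact and contain no closed ball of radius $t$.*

1. *There is a finite set $Y\subset\mathcal X\setminus S$ with $\operatorname{dist}(\mathcal X,Y)<t$.*
2. *If $S=\mathcal D(x)$, then $x\in\mathcal E_m$ for some discretization with dispersion at most $t$. If also $\operatorname{diam}(\mathcal X)>4t$, the dispersion can be made exactly $t$.*

*Proof* Suppose that an open ball $U$ of radius $t$, centered in $\mathcal X$, misses $\mathcal X\setminus S$. Then $U$ misses $\operatorname{bd}(\mathcal X)$, so connectedness gives $U\subset\mathcal X$. Hence $U\subset S$, and the closure of $U$ also lies in $S$, a contradiction. It follows that the open balls of radius $t$ centered in $\mathcal X\setminus S$ cover $\mathcal X$. The centers of a finite subcover form $Y$.

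For Part 2, take $\mathcal X_m=Y\cup\{x\}$. No point of $Y$ dominates $x$.

To adjust the dispersion, note that $\mathcal X\setminus S$ is path connected. Indeed, each of its points can move directly away from $x$ to $\operatorname{bd}(\mathcal X)$ without meeting the convex set $S$, and $\operatorname{bd}(\mathcal X)$ is path connected because $q\ge2$. Move all points of $Y$ continuously within $\mathcal X\setminus S$ to one common point. The dispersion of $Y\cup\{x\}$ varies continuously. It starts below $t$ and ends at or above $\operatorname{diam}(\mathcal X)/4$, since only two points remain. So it equals $t$ at some stage. ∎

### 4.2 Two Extremal Examples

In both examples, $\mathcal X$ is a ball of diameter greater than $4t$ whose interior contains the minimizers and all the sets $\mathcal D(x)$ considered.

**Example 1 (decision space)** Write points as $(u,w)\in\mathbb R^{q-1}\times\mathbb R$. Choose any $u_1,\dots,u_d\in\mathbb R^{q-1}$ whose smallest enclosing ball is $B(0,R)$, and set

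$$f_k(u,w)=\tfrac12\big(\kappa\|u-u_k\|^2+w^2\big).$$

Then $\mathcal E=\operatorname{conv}\{u_1,\dots,u_d\}\times\{0\}$. Let $x=(0,r)$ with $0<r<\sqrt{\kappa(2Rt+t^2)}$, so that $2f_k(x)<\kappa(R+t)^2$ for all $k$.

Suppose that $\mathcal D(x)$ contains a ball of radius $t$ with center $(u,w)$. Moving a distance $t$ from $u$ directly away from $u_k$ shows that $\kappa(\|u-u_k\|+t)^2\le2f_k(x)$. Hence $\|u-u_k\|<R$ for every $k$, contrary to the choice of the $u_k$.

By Lemma 4, $x\in\mathcal E_m$ for a discretization of dispersion $t$, and then $\mathbb H(\mathcal E,\mathcal E_m)\ge r$. Let $r$ increase to $\sqrt{\kappa(2Rt+t^2)}$.

**Example 2 (objective space)** Put $\mu=L/\kappa$ and

$$f_1(y)=\tfrac12\mu y_1^2+\tfrac12L\sum_{j\ge2}y_j^2,\qquad f_2(y)=\tfrac12L\|y+\ell e_1\|^2.$$

Then $\mathcal E=\{-pe_1:0\le p\le\ell\}$. Let $x=re_1$ with $0<r<\sqrt\kappa\,t$. Every $y\in\mathcal D(x)$ has $|y_2|\le r/\sqrt\kappa<t$. So Lemma 4 places $x$ in $\mathcal E_m$ for a discretization of dispersion $t$.

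Let $A=2\ell r+r^2$. For $0\le p\le\ell$, we have $A\,p(2\ell-p)\ge r^2p^2$, and so

$$\begin{aligned}4\|f(x)-f(-pe_1)\|^2&=\mu^2(r^2-p^2)^2+L^2\big(A+p(2\ell-p)\big)^2\\&\ge\mu^2r^4+L^2A^2+2(L^2-\mu^2)r^2p^2\\&\ge\mu^2r^4+L^2A^2.\end{aligned}$$

Thus $\mathbb H(\mathcal P,\mathcal P_m)\ge\frac12(\mu^2r^4+L^2A^2)^{1/2}$. As $r$ increases to $\sqrt\kappa\,t$, this tends to the bound in Part 3. The proof of Theorem 1 is complete. ∎

## 5 Proof Part 3: Exact Rates for a Fixed Problem

Assumption 2 holds throughout this section.

### 5.1 The Order in the Decision Space

The following lemma is an asymptotic converse to (5).

**Lemma 5** *Fix $\theta\in(0,1)$ and $\beta\in\Delta$ with $G(\beta)>0$. For all sufficiently small $t$, every $x$ with $f_\beta(x)-f_\beta(z(\beta))\le\theta tG(\beta)$ belongs to $\mathcal E_m$ for some discretization with dispersion at most $t$.*

*Proof* Let $z=z(\beta)$ and $C=(2G(\beta)/\mu_\beta)^{1/2}$. By (3), $\mathcal D(x)\subset B(z,C\sqrt t)$, and this ball lies in $\operatorname{int}(\mathcal X)$ for small $t$. If $B(c,t)\subset\mathcal D(x)$, then convexity gives, for every $k$,

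$$f_k(x)\ge\max_{y\in B(c,t)}f_k(y)\ge f_k(c)+t\|\nabla f_k(c)\|\ge f_k(c)+t\|\nabla f_k(z)\|-L_kCt^{3/2}.$$

Take the weighted sum and use $f_\beta(c)\ge f_\beta(z)$. This gives $\theta G(\beta)\ge G(\beta)-L_\beta C\sqrt t$, which is false for small $t$. Hence Lemma 4 applies. ∎

*Proof of Theorem 2, Part 1* The upper bound is in Theorem 1. For the lower bound, let $M=\{x_1^*,\dots,x_d^*\}\subset\mathcal E$. We claim that some $x_0\notin\mathcal E$ has a nearest efficient point $z\notin M$.

Suppose not. Approaching a boundary point of $\mathcal E$ from outside then shows that $\operatorname{bd}(\mathcal E)\subset M$. The connected set $\mathbb R^q\setminus M$ is thus the disjoint union of the open sets $\operatorname{int}(\mathcal E)\setminus M$ and $\mathbb R^q\setminus\mathcal E$. The second is nonempty, so $\mathcal E=M$. This is impossible, because $\mathcal E$ is connected and $M$ is finite with at least two points.

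Write $z=z(\beta)$, and note that $G(\beta)>0$ because $z\notin M$. For small $t$, let $x$ be the point on the segment from $z$ to $x_0$ at distance $r=(tG(\beta)/L_\beta)^{1/2}$ from $z$. Then $\operatorname{dist}(x,\mathcal E)=r$, and (1) gives $f_\beta(x)-f_\beta(z)\le tG(\beta)/2$. By Lemma 5, $W_{\mathcal E}(t)\ge r$. ∎

### 5.2 The Coefficients of $\sqrt t$

Now add Assumption 3. To treat both spaces together, let $\varphi$ be either the identity or $f$. Put $\psi=\varphi\circ z$, and let $A_\beta$ be the Jacobian of $\varphi$ at $z(\beta)$.

The implicit function theorem, applied to $\sum_k\beta_k\nabla f_k(z(\beta))=0$, shows that $z$ is $C^1$ on $\Delta$ with derivative $Z_\beta=-H_\beta^{-1}J_\beta^\intercal$. Thus $T_\beta=Z_\beta V_\beta$. The next lemma is due to Hamada et al. [1, Theorem 3.1]; we include a short proof.

**Lemma 6** *The map $\psi$ is injective on $\Delta$, and $A_\beta Z_\beta w\ne0$ for every nonzero $w$ with $\sum_kw_k=0$.*

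*Proof* The rank condition gives $\ker J_\beta^\intercal=\operatorname{span}\{\beta\}$, so $z(\beta)$ determines $\beta$. Also, $f$ is injective on $\mathcal E$, because each $f_\beta$ has a unique minimizer. For $w$ as stated, $J_\beta^\intercal w\ne0$. Hence $w^\intercal J_\beta Z_\beta w<0$, so both $Z_\beta w$ and $J_\beta Z_\beta w$ are nonzero. ∎

*Proof of Theorem 2, Part 2* By Part 2 of Theorem 1, $\operatorname{dist}(\varphi(\mathcal E),\varphi(\mathcal E_m))=O(t)$ uniformly over discretizations. Only the other one-way distance affects the limits.

*Upper bound.* Let $t_n\to0$, and let $x_n$ be efficient for a discretization with dispersion at most $t_n$. Take $\beta^n$ from Lemma 2. By (6), the vectors $v_n=(x_n-z(\beta^n))/\sqrt{t_n}$ are bounded. Every subsequence thus has a further subsequence along which $\beta^n\to\beta$ and $v_n\to v$.

Divide (5) by $t_n$ and use Taylor's theorem with $\nabla f_{\beta^n}(z(\beta^n))=0$. In the limit, $\frac12v^\intercal H_\beta v\le G(\beta)$, so $v\in K_\beta$. For any $w\in V_\beta$, we have $\beta^n+\sqrt{t_n}\,w\in\Delta$ for large $n$, and

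$$\frac{\varphi(x_n)-\psi(\beta^n+\sqrt{t_n}\,w)}{\sqrt{t_n}}\longrightarrow A_\beta v-A_\beta Z_\beta w.$$

Taking the infimum over $w$ shows that, along this subsequence,

$$\limsup_n\frac{\operatorname{dist}(\varphi(x_n),\varphi(\mathcal E))}{\sqrt{t_n}}\le\operatorname{dist}(A_\beta K_\beta,A_\beta T_\beta).$$

This proves the upper bound.

*Lower bound.* A weight with $G(\beta)=0$ contributes zero to the supremum. Fix $\beta$ with $G(\beta)>0$, and fix $v\in\operatorname{int}(K_\beta)$. By Taylor's theorem and Lemma 5, for small $t$ the point $x_t=z(\beta)+\sqrt t\,v$ belongs to $\mathcal E_m$ for some discretization with dispersion at most $t$.

Let $\psi(\beta^t)$ be a nearest point of $\varphi(\mathcal E)$ to $\varphi(x_t)$. Then

$$\|\psi(\beta^t)-\psi(\beta)\|\le2\|\varphi(x_t)-\psi(\beta)\|=O(\sqrt t).$$

Injectivity of $\psi$ on the compact set $\Delta$ gives $\beta^t\to\beta$. Injectivity of its derivative then gives $\|\beta^t-\beta\|=O(\sqrt t)$. Every limit point of $(\beta^t-\beta)/\sqrt t$ lies in $V_\beta$. Therefore

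$$\liminf_{t\to0}\frac{\operatorname{dist}(\varphi(x_t),\varphi(\mathcal E))}{\sqrt t}\ge\inf_{w\in V_\beta}\|A_\beta v-A_\beta Z_\beta w\|=\operatorname{dist}(A_\beta v,A_\beta T_\beta).$$

Taking suprema over $v$ and $\beta$ proves both limit formulas.

*Positivity.* For $d=2$, the second limit is zero by Part 3 of Theorem 1. For $d\ge3$, choose $\beta$ with $\beta_d=0$ and all other entries positive. Then $G(\beta)>0$, since otherwise $J_\beta$ would have rank at most $1$. The range of $J_\beta$ is $\beta^\perp$, which contains $e_d$. Hence $\varepsilon e_d\in J_\beta K_\beta$ for some $\varepsilon>0$.

Suppose that $\varepsilon e_d=J_\beta Z_\beta w$ for some $w\in V_\beta$. Then

$$0\le\varepsilon w_d=-(J_\beta^\intercal w)^\intercal H_\beta^{-1}(J_\beta^\intercal w).$$

This forces $J_\beta^\intercal w=0$ and hence $\varepsilon e_d=0$, a contradiction. So $\varepsilon e_d$ lies outside the closed polyhedral cone $J_\beta T_\beta$, and the limit is positive. ∎

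### 5.3 The Coefficient of $t$ for $d=2$

*Proof of Theorem 2, Part 3* On $\mathcal E$ the two gradients are parallel, so $\|J(z)\|^2=\|\nabla f_1(z)\|^2+\|\nabla f_2(z)\|^2>0$. By the Cauchy–Schwarz inequality,

$$v^\intercal H_kv\le\lambda_{\max}(H_k)\quad\Longrightarrow\quad\|J(x_k^*)v\|=|\langle g_k,v\rangle|\le\gamma_k.\tag{9}$$

For the upper bounds, take $t_n\to0$ and discretizations with dispersion at most $t_n$. As before, we may pass to subsequences.

*Upper bound on $\operatorname{dist}(\mathcal P_m,\mathcal P)$.* Take $x_n\in\mathcal E_m$, with weights $\beta^n$ from Lemma 2. If both entries of $\beta^n$ are positive, (8) gives

$$\operatorname{dist}(f(x_n),\mathcal P)\le t_n\max_{z\in\mathcal E}\|J(z)\|+Lt_n^2.$$

Otherwise, we may assume $\beta^n=e_k$ for all $n$. The first inequality in (4) gives

$$f_k(x_n)-f_k(x_k^*)\le\tfrac12\big(\lambda_{\max}(H_k)+o(1)\big)t_n^2.$$

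So $(x_n-x_k^*)/t_n$ is bounded, and each limit point $v$ satisfies the premise of (9). Hence $\|f(x_n)-f(x_k^*)\|\le(\gamma_k+o(1))t_n$.

*Upper bound on $\operatorname{dist}(\mathcal P,\mathcal P_m)$.* Take any $z_n=z(\beta^n)$, and choose $x_n$ and $y_n$ as in (7). By §3.3, we may assume that

$$\beta^n\to\beta,\qquad(x_n-z_n)/t_n\to v,\qquad(y_n-z_n)/t_n\to u,\qquad\|u\|\le1.$$

Then $\|f(x_n)-f(z_n)\|/t_n\to\|J_\beta v\|$, and $J_\beta v\leqq J_\beta u$.

If both entries of $\beta$ are positive, then $\beta^\intercal J_\beta=0$ forces $J_\beta v=J_\beta u$, so $\|J_\beta v\|\le\|J_\beta\|$. If $\beta=e_k$, expand the inequality $f_{\beta^n}(x_n)\le f_{\beta^n}(y_n)$ to second order at $z_n$. This gives $v^\intercal H_kv\le u^\intercal H_ku\le\lambda_{\max}(H_k)$, and (9) applies.

*Lower bound by $\gamma_k$.* Fix $\theta\in(0,1)$. Let $v$ be the positive multiple of $H_k^{-1}g_k$ with $v^\intercal H_kv=\lambda_{\max}(H_k)$, so that $\langle g_k,v\rangle=\gamma_k$. Put $x_t=x_k^*+\theta tv$. Then

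$$f_k(x_t)-f_k(x_k^*)=\tfrac12\big(\theta^2\lambda_{\max}(H_k)+o(1)\big)t^2,\tag{10}$$

and $\mathcal D(x_t)$ lies within $O(t)$ of $x_k^*$.

Suppose that $B(c,t)\subset\mathcal D(x_t)$, and let $e$ be a unit eigenvector for $\lambda_{\max}(H_k)$. Then

$$f_k(x_t)\ge\tfrac12\big(f_k(c+te)+f_k(c-te)\big)\ge f_k(x_k^*)+\tfrac12\big(\lambda_{\max}(H_k)+o(1)\big)t^2,$$

which contradicts (10) for small $t$. Thus Lemma 4 places $x_t$ in $\mathcal E_m$.

Every $z\in\mathcal E$ satisfies $f_{3-k}(z)\le f_{3-k}(x_k^*)$, since otherwise $x_k^*$ would dominate $z$. By convexity,

$$W_{\mathcal P}(t)\ge f_{3-k}(x_t)-f_{3-k}(x_k^*)\ge\theta t\gamma_k.$$

*Lower bound by $\|J(z)\|$.* Fix $z=z(\beta)$ and $\theta\in(0,1)$, and let

$$S_t=\{y\in\mathbb R^q:\|f(y)-f(z)\|\le\theta t\|J(z)\|\}.$$

By (3), $S_t$ lies within $O(\sqrt t)$ of $z$. Choose a unit vector $e$ with $\|J(z)e\|=\|J(z)\|$. If $B(c,t)\subset S_t$, then

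$$2\theta t\|J(z)\|\ge\|f(c+te)-f(c-te)\|=2t\big(\|J(z)\|+o(1)\big),$$

which is false for small $t$. Lemma 4 therefore gives a discretization with dispersion at most $t$ that avoids $S_t$. For it, $\operatorname{dist}(f(z),\mathcal P_m)\ge\theta t\|J(z)\|$.

Letting $\theta\to1$ in both lower bounds completes the proof. ∎

## 6 Concluding Remarks

For smooth strongly convex objectives, the least upper bound in the decision space is $\sqrt{\kappa(2Rt+t^2)}$, whatever the number of objectives and the dimension. With two objectives and an interior efficient set, the objective-space error is only linear in $t$. The linear rate is lost with three or more objectives under Assumptions 2 and 3, and it can be lost with two objectives when the constraint is active (Example 4).

Two questions are left open. We have not found a least upper bound in the objective space at fixed $t$ for $d\ge3$. Nor have we identified the limits in Theorem 2 when the rank condition fails.

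## A Supporting Examples

**Example 3 (the factor $\sqrt\kappa$ in Theorem 1, Part 2, is needed)** On a large cube $\mathcal X=[-N,N]^3$, let

$$f_{1,2}(u,v,w)=\tfrac12\big(\kappa u^2+v^2+(w\mp1)^2\big).$$

The efficient set lies on the $w$-axis. For $0<r<t$, the ellipse $S=\{(u,v):\kappa u^2+v^2\le\kappa r^2\}$ contains no disc of radius $t$. Lemma 4, applied in the square $[-N,N]^2$, gives a finite set $Y$ outside $S$ with dispersion less than $t$.

Let $p=(0,\sqrt\kappa\,r)\in S$ and $\mathcal X_m=(Y\cup\{p\})\times\Gamma$, where $\Gamma\subset[-N,N]$ is a finite set fine enough to keep the dispersion at most $t$. Each point $(y,w)$ with $y\in Y$ is dominated by $(p,w)$. Hence $\mathcal E_m\subset\{p\}\times\Gamma$ and $\operatorname{dist}(\mathcal E,\mathcal E_m)\ge\sqrt\kappa\,r$, where $r$ may be arbitrarily close to $t$.

**Example 4 (the linear rate can fail with an active constraint)** Let $\mathcal X=[0,2]\times[-2,2]$ and $f_k(y)=\frac12\|y-x_k^*\|^2$, with $x_1^*=(-1,0)$ and $x_2^*=(0,-1)$. Then $\mathcal E=\{0\}\times[-1,0]$, and $f_2\le1/2$ on $\mathcal E$.

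For $t\le1$, put $x=(0,\sqrt t)$. Every feasible point dominating $x$ has first coordinate at most $t/2$. Let $\mathcal X_m$ consist of $x$ and a sufficiently fine finite subset of $\{y\in\mathcal X:y_1\ge3t/4\}$. The dispersion is at most $t$, and $x\in\mathcal E_m$. Therefore $W_{\mathcal P}(t)\ge f_2(x)-1/2\ge\sqrt t$.

## References

1. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. SIAM J. Optim. **30**, 2659–2686 (2020). arXiv:1904.03615
2. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
3. Miettinen, K.: Nonlinear Multiobjective Optimization. Kluwer, Boston (1999)
4. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
5. Ondes, B.E., Hunter, S.R.: An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization. Optim. Lett. **17**, 45–74 (2023)
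6. Ondes, B.E., Hunter, S.R.: Global multi-objective simulation optimization: error bounds and convergence rates. Preprint, Optimization Online (2025)
7. Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333 (2020)
8. Warnow, L.: A common quality theory for approximations of the nondominated set in multi-objective optimization. arXiv:2612.38840 (2026)
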